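# Equilibrium, Targeted Optimality, and Safety in Multiagent Learning: Exact Trade-offs for Two-Player Games and Veto Games with Free Disposal

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that best responds to every memory-bounded opponent invites other agents to become memory-bounded and extort it. This paper asks how much targeted optimality survives if the algorithm must be *stable*: whenever two or more agents run it, none gains by deviating. Payoffs are known, actions are observed, and guarantees are asymptotic.

For every two-player game we find the exact trade-off against forgiving memory-bounded opponents. If both agents have safe threats and both can gain from agreement, the largest fraction of the best-response surplus that can be guaranteed is the Kalai–Smorodinsky ratio $\rho\ge 1/2$. Attaining it forces self-play to the Kalai–Smorodinsky solution.

For $n$ players and noisy memory-bounded opponents, we characterize the continuous payoff specifications that a safe, stable algorithm can realize across all mixed populations. In veto games with free disposal and gains from agreement, the best fraction is exactly $\rho/(n-1)!$. For dividing a dollar it is $1/n!$.

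## 1. Introduction

An agent that learns from other agents can also be taught by them. The designer of a *multiagent learning* (MAL) algorithm must therefore consider both how it performs against given opponents and which opponents it will attract.

Chakraborty and Stone (2010) designed *CMLeS* for repeated matrix games with three aims: equilibrium play against itself, best responses to memory-bounded opponents, and the security value against everyone else. They closed by asking for better guarantees when copies of the learner are mixed with other kinds of agents.

Convergence to equilibrium play does not make an algorithm a best reply to itself. In the Prisoner's Dilemma, an agent facing such a learner should stop learning and commit to an extortionate memory-one strategy (Press & Dyson, 2012). Targeted optimality then obliges the learner to give in. We study algorithms that agents have no reason to abandon, with the following three goals.

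1. **Stability:** in every population made of memory-bounded agents and at least two copies of the algorithm, no copy can raise its long-run payoff by deviating.
2. **Targeted optimality with guarantee $g$:** a lone learner facing memory-bounded opponents earns a surplus of at least $g(\beta)$ over its security value, where $\beta$ is the surplus of a best response. The usual criterion is $g(\beta)=\beta$.
3. **Safety:** each copy earns at least its security value against arbitrary opponents.

### 1.1. Related work

The criteria behind *CMLeS* were developed by Bowling and Veloso (2001), Conitzer and Sandholm (2007), Powers and Shoham (2005) and Powers et al. (2007). The requirement that algorithms themselves be in equilibrium is due to Brafman and Tennenholtz (2004); see also Ashlagi et al. (2006) and Bajaj et al. (2024). Schipper (2015) shows that strategic teaching defeats this requirement for uncoupled rules that converge to stage-game equilibria.

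The closest algorithm is LAFF (DiGiovanni & Tewari, 2022), for two players. It has low regret against several classes of opponents, but it exempts exploitative ones and punishes them instead. Stastny et al. (2021) discuss the same tension. The idea of accepting an unfair offer only often enough that its proposer gains nothing appears informally in Yudkowsky (2013). Arunachaleswaran et al. (2025) use approachability to design learners against strategic opponents.

In game theory, Cripps and Thomas (1995) and Israeli (1999) determine what a player can secure through reputation without discounting. Their bound corresponds to the case $g=0$ of formula (1) below. Our conditions for mixed populations resemble those for belief-free equilibria (Hörner & Lovo, 2009). Bayesian perturbations select cooperation in common-interest games (Aumann & Sorin, 1989) and Nash bargaining with threats in games with contracts (Abreu & Pearce, 2007). Moulin (1984) implements the solution of Kalai and Smorodinsky (1975) by auctioning fractions of dictatorship, and our two-player ratio has the same arithmetic.

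### 1.2. Contributions

To our knowledge, the following results are new. None of our algorithms needs a bound on the opponents' memory.

1. **All two-player games.** We determine exactly which guarantees against forgiving opponents are compatible with stability and a given self-play payoff. Whenever some guarantee is compatible, one safe algorithm does as well against *each* forgiving opponent as any stable algorithm with that payoff (Theorem 3.3).
2. **Equilibrium selection.** Consider two-player games with safe threats. If both agents can gain from agreement, maximizing the guaranteed fraction of surplus selects the Kalai–Smorodinsky payoff uniquely. The additive shortfall can always be held to $1/8$ of the payoff range, and this is tight (Corollary 3.4).
3. **All $n$-player games.** For mixed populations with noisy memory-bounded agents, three conditions characterize the continuous payoff specifications of safe, stable algorithms (Theorem 4.2).
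4. **A factorial law.** In veto games with free disposal and gains from agreement, the best fraction against noisy opponents is exactly $\rho/(n-1)!$ (Theorem 4.4). In some veto games the additive shortfall must be $1-O(\log n/n)$ of the payoff range (Corollary 4.5).

Section 2 gives definitions. Sections 3 and 4 treat two and $n$ players, Section 5 works through examples, and Section 6 concludes.

## 2. Background and Concepts

**The game.** The agents form a set $N=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. The payoff function $u:A\to\mathbb R^n$ is known to all. Actions are public and randomization is private.

Each agent's payoffs lie in an interval of length 1. We shift them so that **every security (maximin) value is 0**, which makes payoffs equal to surpluses. Distances are in the maximum norm.

Let $F=\operatorname{conv}u(A)$ and $V=F\cap\mathbb R^n_{\ge0}$. The game has *gains from agreement* if $V$ contains a strictly positive vector. In that case put
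$$M_j=\max_{x\in V}x_j,\qquad \rho=\max\{t:tM\in V\},$$
where we use $\rho$ only when $0\in V$. The vector $\rho M$ is the *Kalai–Smorodinsky solution*. For a mixed action $y$ of agent $j$, let $F(y)=\operatorname{conv}\{u(a_{-j},y)\}$.

**Opponents.** A strategy of *memory* $K\ge1$ is a map $\pi_j:A^K\to\Delta(A_j)$. Histories are padded on the left with a fixed joint action. The strategy is *noisy* if all its probabilities are positive.

For $k\ge|A|$, let $\Pi_k$ be the compact set of memory-$k$ strategies whose probabilities are all at least $1/k$. We use the same symbol for profiles of such strategies. Each noisy strategy lies in $\Pi_k$ for all large $k$.

A *population* $(L,\pi)$ consists of a nonempty set $L$ of learners and a memory-bounded profile $\pi$ for everyone else. We write $L-j$ for $L\setminus\{j\}$. The profile induces a Markov decision process for $L$, whose *state* is the last $K$ joint actions (Chakraborty & Stone, 2008).

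A state is *persistent* if $L$ can produce it, with positive probability, at arbitrarily late rounds. After $|A|^K$ rounds only persistent states occur. We call $\pi$ *forgiving* if $L$ can reach every persistent state from every other. Tit-for-tat is forgiving and grim trigger is not. Every noisy profile is forgiving, with all states persistent.

**Plans.** Let $U_T(\tau\mid h)$ be the expected average payoff vector of the profile $\tau$ over the $T$ rounds following history $h$. We omit $h$ when it is empty.

A *plan* of length $H$ prescribes play for $H$ rounds and may consult the preceding $H$ joint actions. Plans are deterministic unless stated otherwise. Let $W(\pi)$ be the set of vectors $x$ with the following property: for each $\epsilon>0$, some plan for $L$ has expected average payoff within $\epsilon$ of $x$ after every history that ends in a persistent state. For $L=N$ this set is $F$.

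**Lemma 2.1.** *Let $\pi$ be forgiving, with memory $K$.*

*(a) $W(\pi)$ is compact and convex. It contains every limit point of $U_T$, under any strategies of $L$, from the empty history or from a persistent state.*

*(b) There is a constant $D$ such that, for $H\ge K$, each $x\in W(\pi)$ is attained within $D/H$, from all persistent states, by a plan of length $H^2$. One $D$ serves all of $\Pi_k$.*

*(c) $W$ is Hausdorff continuous on $\Pi_k$. For noisy profiles, $W(\pi,\pi_j)\subseteq W(\pi)$.*

PROOF. Let $C_H$ be the convex hull of the expected $H$-round averages that pure strategies of $L$ obtain from persistent states. Cutting play into pieces of length $H$ shows that $U_T$, started at a persistent state, is within $H/T$ of $C_H$. So all limit points lie in $\bigcap_{H\ge K}C_H$. Repeating plans shows that $W(\pi)$ lies there too.

Conversely, write $y\in C_H$ as a convex combination of $n+1$ generating points, and round the weights to multiples of $1/H$. Allot $H$ pieces of length $H$ in these proportions. In each piece, steer to the starting state of the generating point and then follow its strategy until the piece ends.

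Since $\pi$ is forgiving, steering takes expected time at most some $D_0$. The plan is therefore within $D/H$ of $y$, where $D=D_0+n+1$. On $\Pi_k$ we may take $D_0=k^{nk+1}$, by trying to spell out the desired state in successive windows of $k$ rounds. This gives $W(\pi)=\bigcap_HC_H$, and hence (a) and (b).

Repeating this plan forever shows that $y$ is within $D/H$ of $W(\pi)$. Thus $C_H\to W$ uniformly on $\Pi_k$, and each $C_H$ is continuous in $\pi$. Finally, $C_H(\pi,\pi_j)\subseteq C_H(\pi)$, because $\pi_j$ acts as a mixture of pure strategies. □

**The criteria.** A *rule* is a strategy profile $\sigma$. It is told neither $L$ nor $\pi$.

**Definition 1.** The rule is *safe* if, for all $i$ and $h$,
$$\liminf_T\ \inf_{\tau_{-i}}U_{T,i}(\sigma_i,\tau_{-i}\mid h)\ge0.$$
It is *stable* if, for every population with $|L|\ge2$ and $\pi$ noisy, and every $j\in L$, there is a number $z_j$ such that for all $h$,
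$$\lim_TU_{T,j}(\sigma_L,\pi\mid h)=z_j\ \ge\ \limsup_T\ \sup_{\tau_j}U_{T,j}(\tau_j,\sigma_{L-j},\pi\mid h).$$
For $L=N$, the vector of these numbers is the *self-play payoff*.

**Definition 2.** A *guarantee* is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(b)\le b$. For a lone learner $i$, let $\beta_i(\pi)=\max_{x\in W(\pi)}x_i$ be the best-response payoff. We call $\sigma_i$ *$g$-optimal* against $\pi$ if
$$\liminf_TU_{T,i}(\sigma_i,\pi)\ge g(\beta_i(\pi)).$$
*Ratio $\alpha$* means $g(b)=\alpha b$ for every agent. *Shortfall $r$* means $g(b)=(b-r)_+$ for every agent.

Our algorithms run in *blocks*. A block of level $k$ has a fixed length $R_k$. Level $k$ is repeated until the elapsed time is at least $kR_{k+1}$, and then level $k+1$ begins.

**Observation 1.** *Suppose that a bound on a block's expected average payoff holds conditionally on the preceding history, with error tending to 0 in $k$. Then the bound holds for $U_T(\cdot\mid h)$ with error tending to 0 in $T$. Uniformity over opponents is preserved.*

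The reason is that low levels and unfinished blocks occupy a vanishing fraction of time.

## 3. Capped Learning with Safety (*CLeS*)

This section treats two agents, a learner $i$ and an opponent $j$. Lemmas 3.1 and 3.2 hold for any number of agents and are used again in Section 4.

### 3.1. Overview

*CLeS* takes a self-play payoff $w\in F$ as input. It earns as much as it can while capping its opponent at $w_j$. Fix joint actions $a$ and $b$ that differ in both coordinates.

Algorithm 1: *CLeS*, one block of level $k$

```
1  roll call: play own part of the word a^(k+1) b, k times over
2  agreement: play own part of a fixed sequence of joint actions
              whose first t payoffs sum to t·w + O(1)
3  as soon as the opponent departs from step 1 or step 2,
              run TRY for the rest of the block
```

The roll call adapts the signal used by *CMLeS*. An opponent of memory at most $k$ must answer the state $a^k$ in two different ways in each repetition. It therefore passes with probability at most $4^{-k}$.

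### 3.2. Plan selection

TRY uses the familiar device of discarding optimistic candidates when they underperform (Maillard et al., 2011; DiGiovanni & Tewari, 2022). Its input is a fallback strategy and a finite list of possibly randomized plans. Each plan carries a *promise*, consisting of lower bounds (at most 1) and upper bounds (at least $-1$) on some agents' average payoffs.

Algorithm 2: TRY, in a block of length $R$

```
1  for each (plan, promise), in list order
2      repeat the plan; after each repetition, abandon it if the
       total payoff of its t rounds misses t·(promise) by more than R^(2/3)
3  play the fallback
```

**Lemma 3.1.** *Fix a list whose plans have length at most $H$.*

*(a) On every path, each entry's total payoff meets its promise up to $R^{2/3}+2H$.*

*(b) If every repetition of an entry meets its promise in conditional expectation, the probability that it is abandoned tends to 0 as $R\to\infty$, uniformly over opponents.*

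PROOF. For (a), the test was passed before the last repetition, which adds an error of at most $2H$. For (b), abandonment requires a supermartingale with bounded increments to exceed $R^{2/3}$ within $R$ steps. Apply the maximal Azuma–Hoeffding inequality. □

At level $k$, *CLeS* lists every plan of length at most $k^4$ with every promise
$$x_i\ge q,\qquad x_j\le w_j+1/k,$$
where $q$ is a multiple of $1/k$ in $[-2/k,1]$. Entries are sorted by decreasing $q$.

The fallback comes from Blackwell (1956): if a closed convex set meets $F(y)$ for every $y\in\Delta(A_j)$, then $i$ can bring the $t$-round average payoff within expected distance $O(t^{-1/2})$ of that set, against all opponents. We apply this to $Q_0=\{x:x_i\ge0,\ x_j\le w_j\}$.

### 3.3. Ultimatums

Our impossibility proofs rest on the fact that memory-bounded agents can present any menu of offers, backed by any threat.

**Lemma 3.2.** *Fix mixed actions $y_j$, a finite set $X\subseteq F$ and $\epsilon\in(0,1)$. There are noisy memory-bounded strategies $\pi_j^Y$, for $j\in N$ and $Y\subseteq X$, with the following property. In any population where each $j\notin L$ plays some $\pi_j^{Y_j}$:*

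*(a) every $x\in\bigcap_jY_j$ is within $\epsilon$ of $W(\pi)$;*

*(b) for each $j\notin L$, every point of $W(\pi)$ is within $\epsilon$ of $\operatorname{conv}(Y_j\cup F(y_j))$.*

PROOF. Choose a common period $p$ and, for each $x\in X$, a $p$-periodic sequence $\omega^x$ of joint actions with mean payoff within $\epsilon/4$ of $x$. Choose $K\ge2p$ with $(p+1)/(K-p)\le\epsilon/4$. Put $\lambda=\epsilon/4$, and let $\mu\le1/2$ be a small positive number.

The strategy $\pi_j^Y$ *accepts* if the last $K$ joint actions form a segment of $\omega^x$ for some $x\in Y$. It then repeats its own action from $p$ rounds earlier, except that with probability $\mu$ it plays uniformly. When it does not accept, it plays $y_j$, except that with probability $\lambda$ it plays uniformly.

If a joint action differs from the one $p$ rounds earlier, nobody accepts in the next $K-p$ rounds, because both actions remain in the window.

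(b) Call a round in which $j$ accepts *regular* if its joint action repeats the one $p$ rounds earlier, and a *break* otherwise. In $T$ rounds there are at most $T/(K-p)+1$ breaks.

Each maximal run of regular rounds follows a single $\omega^x$ with $x\in Y_j$, and ends in a break or at time $T$. If its length is $t$, its total payoff is within $p+t\epsilon/4$ of $tx$. In a round where $j$ does not accept, the conditional expected payoff is within $\lambda$ of $F(y_j)$. Hence $U_T$ is within $3\epsilon/4+o(1)$ of $\operatorname{conv}(Y_j\cup F(y_j))$, whatever the others do.

(a) Let $L$ continue $\omega^x$ whenever the window is a segment of it. Otherwise $L$ makes an *attempt* of $K+1$ rounds. First, one member departs from its action of $p$ rounds earlier. Then $L$ plays its part of $\omega^x_1,\dots,\omega^x_K$.

In the first $K-p$ of these $K$ rounds nobody accepts. In the last $p$, if all has gone well so far, repeating the action from $p$ rounds earlier is correct. So an attempt succeeds with probability at least $(\lambda/|A|)^{nK}$, whatever $\mu$ is.

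Outside attempts, each round leaves $\omega^x$ with probability at most $n\mu$. The expected time to return is bounded independently of $\mu$. For small $\mu$, the limit points of $U_T$ are therefore within $\epsilon$ of $x$, and they lie in $W(\pi)$. □

### 3.4. Theoretical underpinnings

Define the *claim* that a guarantee $g$ for agent $i$ gives to agent $j$:
$$c_j(g)=\sup_{\substack{x\in F,\ x_i\ge0\\ y\in\Delta(A_j)}}\ \min\big\{z_j:\ z\in\operatorname{conv}(\{x\}\cup F(y)),\ z_i\ge g(x_i)\big\}.\tag{1}$$
The minimum exists because $z=x$ qualifies.

**Theorem 3.3.** *Let $n=2$, let $g_1,g_2$ be guarantees, and let $w\in F$. There is a stable rule with self-play payoff $w$, in which each $\sigma_i$ is $g_i$-optimal against all forgiving opponents, if and only if*
$$w_1\ge c_1(g_2)\quad\text{and}\quad w_2\ge c_2(g_1).\tag{2}$$
*In that case CLeS is such a rule, and it is safe. Its payoff against each forgiving $\pi$ converges to*
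$$\max\{x_i:\ x\in W(\pi),\ x_j\le w_j\},\tag{3}$$
*and no stable rule with self-play payoff $w$ earns more against $\pi$.*

PROOF. *Necessity.* Fix $x$ and $y$ as in (1). Let $\pi$ be the ultimatum with offer $x$, threat $y$ and accuracy $\epsilon$. Then $\beta_i(\pi)\ge(x_i-\epsilon)_+$.

Any limit point $z$ of $U_T(\sigma_i,\pi)$ is within $\epsilon$ of $\operatorname{conv}(\{x\}\cup F(y))$. It satisfies $z_i\ge g_i((x_i-\epsilon)_+)$ by optimality. It satisfies $z_j\le w_j$ because $j$ could deviate to $\pi$. Letting $\epsilon\to0$ shows that the minimum in (1) is at most $w_j$.

The same deviation argument, with Lemma 2.1(a), bounds the payoff against any forgiving $\pi$ by (3).

*Geometry.* Assume (2). Every $F(y)$ contains a point $x$ with $x_i\ge0$. Using this $x$ in (1) shows that $F(y)$ meets $Q_0$, so the fallback exists. Taking $y$ maximin for $j$ shows that $w_j\ge0$. Likewise $w_i\ge0$.

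We claim that, for forgiving $\pi$, the set $W(\pi)$ meets
$$Q=\{z:z_i\ge g_i(\beta_i(\pi)),\ z_j\le w_j\}.$$
Otherwise some vector $\theta$ has $\max_{W(\pi)}\theta\cdot z<\inf_Q\theta\cdot z$. Consider the zero-sum matrix game in which $i$ maximizes $\theta\cdot u$. Agent $i$ can play its optimal mixed action forever, so the value is at most $\max_{W(\pi)}\theta\cdot z$.

Let $y$ be optimal for $j$ in that game, and take $x\in W(\pi)$ with $x_i=\beta_i(\pi)$. Then $\theta$ separates $\operatorname{conv}(\{x\}\cup F(y))$ from $Q$. This gives $c_j(g_i)>w_j$, a contradiction. So (3) is well defined and is at least $g_i(\beta_i(\pi))$.

*The algorithm.* Choose $R_k$ so large that the following are each at most $R_k/k$: the length of the roll call, the sum of the errors in Lemma 3.1(a), and the fallback's $O(\sqrt{R_k})$ error. Also make the probability in Lemma 3.1(b) at most $1/k$.

Against any opponent, the agreement, each entry and the fallback then give $i$ at least $-2/k$ per round and $j$ at most $w_j+1/k$ per round. The expected total error is $O(R_k/k)$. In self-play the block average is $w+O(1/k)$. Observation 1 yields safety and stability.

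Finally, let $x$ attain (3) for a forgiving $\pi$. For large $k$, Lemma 2.1(b) with $H=k^2$ gives a listed plan within $1/k$ of $x$. That plan keeps a listed promise with $q\ge x_i-2/k$. With probability $1-O(1/k)$, the opponent fails the roll call and this entry is not abandoned. All earlier entries promise at least $q$, so $i$ earns at least $x_i-O(1/k)$. □

A *safe threat* for $i$ is a mixed action $p$ with $u_i(p,\cdot)\ge0$ and $u_j(p,\cdot)\le0$. Defection in the Prisoner's Dilemma is one. Two safe threats played against each other pay 0.

**Corollary 3.4.** *Consider stable two-player rules and forgiving opponents.*

*(a) With gains from agreement, ratio 1 is possible exactly when $M\in F$.*

*(b) With gains from agreement and safe threats for both agents, the largest possible ratio is $\rho\ge1/2$. Every rule attaining it has self-play payoff $\rho M$.*

*(c) With safe threats for both agents, shortfall $1/8$ is possible. In some such games no smaller shortfall is.*

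PROOF. (a) Take $g(b)=b$. Choosing $z=x$ in (1) gives $c_j\le M_j$. If $y$ holds $i$ to 0 and $x_i>0$, then only $z=x$ qualifies. Such points are dense in $V$, so $c_j=M_j$.

For (b) and (c), we first show that safe threats give
$$c_j(g)=\max\Big\{0,\ \sup_{x\in V,\ x_i>0}x_j\,g(x_i)/x_i\Big\}.\tag{4}$$
For the upper bound, let $p$ be $i$'s safe threat. Put weight $g(x_i)/x_i$ on $x$ (weight 0 if $x_i=0$) and the rest on $u(p,y)$. For the lower bound, let $y$ be $j$'s safe threat. On $F(y)$ we have $z_i\le0\le z_j$, so a qualifying point puts weight at least $g(x_i)/x_i$ on $x$.

(b) By (4), condition (2) reads $w\ge\alpha M$. This is satisfiable for $\alpha\le\rho$. Suppose that $w_1/M_1>w_2/M_2\ge\alpha$. Mixing $w$ with agent 2's best point in $V$ gives a point $tM$ with $t>\alpha$. The reverse case is symmetric. So $\alpha\le\rho$ always, and equality forces $w=\rho M$. The midpoint of the two agents' best points dominates $M/2$, so $\rho\ge1/2$.

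(c) Take $g(b)=(b-1/8)_+$. Suppose both claims are positive, with $c_2$ attained at $x$ and $c_1$ at $x'$. Since $4x_1(x_1'-x_1)\le(x_1')^2\le x_1'$, we have
$$\frac{x_1+x_1'}2\ \ge\ x_1'\Big(1-\frac1{8x_1}\Big),$$
and similarly with the roles exchanged. To use this, put $s=1-1/(8x_1)$ and $s'=1-1/(8x_2')$, so that $c_2=sx_2$ and $c_1=s'x_1'$.

Consider $w=tx'+(1-t)x$. Because $x_1'\le1$ and $x_2\le1$,
$$w_1\ge x_1'\big(1-(1-t)(1-x_1)\big),\qquad w_2\ge x_2\big(1-t(1-x_2')\big).$$
So (2) holds if $8x_2'(1-x_1)(1-t)\le1$ and $8x_1(1-x_2')\,t\le1$. The product of the coefficients $8x_2'(1-x_1)$ and $8x_1(1-x_2')$ is at most $64/16=4$. Hence either one of them is 0, or their reciprocals sum to at least 1. In both cases a suitable $t\in[0,1]$ exists. If a claim is 0, take $w$ to be the point attaining the other claim, or 0 if both vanish.

For tightness, let each agent either refuse or name one of the payoffs $(1,\frac12)$ and $(\frac12,1)$. Matching names are paid, and anything else pays 0. With shortfall $r$, (4) gives $c_j\ge1-2r$, while $w_1+w_2\le3/2$. So $r\ge1/8$. □

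The ratio in (b) can also be approached under discounting.

**Corollary 3.5.** *In the setting of Corollary 3.4(b), let $\alpha<\rho$. Some safe rule with ratio $\alpha$ is an exact Nash equilibrium for every discount factor close enough to 1.*

PROOF. Choose a word $X$ of joint actions such that $Xa$ and $Xb$ both have mean payoff strictly above $\alpha M$. The agents follow an infinite concatenation of these two words in which every finite pattern occurs. After the first departure they start *CLeS* with $w=\alpha M$.

For each $K$, some $K$-history is followed infinitely often by $a$ and infinitely often by $b$. A memory-bounded opponent therefore departs almost surely, and Theorem 3.3 gives the ratio. Both phases are safe. As the discount factor tends to 1, departing at any time yields a continuation payoff of at most $\alpha M_j+o(1)$. Staying exceeds $\alpha M_j$ by a fixed margin. □

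## 4. Equilibrium Learning with Safety (*ELeS*)

With more agents, the learners must discover who else is learning and model the rest. Any one of them may try to corrupt either task.

### 4.1. Overview

Let $(L,\pi)$ be a noisy population with $|L|\ge2$, and let $j\in L$. A number $\kappa$ is *enforceable on $j$* if, for every $\epsilon>0$, the agents $L-j$ have a plan, with independent randomization, that does the following. After every history and against every strategy of $j$, its expected average payoff is at most $\kappa+\epsilon$ for $j$ and at least $-\epsilon$ for each member of $L-j$.

*ELeS* has three inputs.

- **Targets** $\zeta^k(S,\pi)\in W(\pi)$, nonnegative on $S$, for all populations $(S,\pi)$ with $\pi\in\Pi_k$.
- **Caps** $\kappa_j(L,\pi)$, enforceable on $j$ and continuous on each $\Pi_k$.
- **Accuracies** $\epsilon_k>0$.

All selections below are fixed functions of the public history, so the learners agree on them.

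Algorithm 3: *ELeS*, one block of level $k$ and length $R$

```
1  roll call: play a designated action for k² rounds;
              S ← the agents who did so throughout
2  survey:    play uniformly for ℓ rounds, then fit every agent;
              if some agent has no fit, blame the first such and go to 4
3  execution: repeat a plan for the target until someone is blamed
4  sanction:  if blamed, play maximin; otherwise run TRY
```

**Step 2.** Let $v(s)$, $v(s,a)$ and $v(s,a_p)$ count the survey's visits to $s\in A^k$: in total, with joint action $a$, and with action $a_p$ by agent $p$. A *fit* for $p$ is a strategy $\hat\pi_p\in\Pi_k$ with
$$|v(s,a_p)-v(s)\hat\pi_p(a_p\mid s)|\le\ell^{2/3}\quad\text{for all }s,a_p.\tag{5}$$

**Step 3.** The *model* is the profile of fits of the agents outside $S$. The agents in $S$ repeat a plan whose expected average under the model is within $1/k$ of the target, after every history. By Lemma 2.1(b), one length $H$ serves all models.

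A member of $S$ who departs from the plan is blamed at once. For the others we use a martingale decomposition, in the spirit of Alon et al. (2024). Within a repetition, reveal the actions one at a time, ordered by round and then by agent. Track the model's conditional expectation of the repetition's total payoff vector, and *charge* each change to the agent just revealed. Charging stops if a member departs.

Each charge has norm at most $H$, and members who follow the plan are charged 0. After each repetition, if some agent's accumulated charges have norm above $R/k$, the first such agent is blamed.

**Step 4.** Let $j$ be the blamed agent and put $L=S\cup\{j\}$. We may assume $|L|\ge2$, since otherwise nobody runs TRY. For each $\pi\in\Pi_k$, take a plan enforcing $\kappa_j(L,\pi)$ with $\epsilon=1/k$. Attach the promise
$$x_j\le\kappa_j(L,\pi)+2/k,\qquad x_i\ge-2/k\ \text{ for }i\in L-j.$$
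The plan has finite length, so it keeps this promise on a neighborhood of $\pi$. Shrink the neighborhood so that $\kappa_j$ varies on it by at most $1/k$.

Finitely many such neighborhoods cover $\Pi_k$. Their entries, sorted by increasing bound on $x_j$, form the list for TRY. The fallback is maximin play.

### 4.2. Theoretical underpinnings

**Lemma 4.1.** *The lengths $\ell$ and $R$ can be chosen so that the following holds. Let $\bar u$ be the block's expected average payoff, given any preceding history.*

*(a) Each agent $i$ running ELeS has $\bar u_i\ge-O(1/k)$, whatever the others do.*

*Now let $(L,\pi)$ have $\pi\in\Pi_k$, and let $\hat\pi$ range over the profiles in $\Pi_k$ within $\epsilon_k$ of $\pi$.*

*(b) If all of $L$ run ELeS, then $\bar u$ is within $O(1/k)$ of the convex hull of the points $\zeta^k(L,\hat\pi)$.*

*(c) If $|L|\ge2$ and one agent $j\in L$ plays arbitrarily, then*
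$$\bar u_j\le O(1/k)+\sup_{\hat\pi,\ \hat\pi_j\in\Pi_k}\max\big\{\kappa_j(L,\pi),\ \zeta^k_j(L,\hat\pi),\ \zeta^k_j(L-j,(\hat\pi,\hat\pi_j))\big\}.$$

PROOF. The length $H$ and the lists are already fixed. Put $\delta=\min\{\epsilon_k,1/(2kH|A|)\}$. We choose $\ell$ first and then $R$. In particular, $R$ is large enough that steps 1 and 2, one repetition, and all errors in Lemma 3.1(a) together amount to at most $R/k$.

In each completed repetition, the total payoff equals the model's expectation plus the charges. Before the last repetition, no agent's accumulated charges exceed $R/k$. So *on every path*, an execution lasting $t$ rounds has total payoff
$$t\cdot(\text{target})+O(R/k).\tag{6}$$
An agent running *ELeS* belongs to $S$, so its target is nonnegative. In step 4 it either plays maximin or is promised $-2/k$. This proves (a).

For (b) and (c), let $j$ be the deviator, or any learner if nobody deviates. We discard several events, each of probability $O(1/k)$.

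*Roll call.* An agent in $\Pi_k$ passes with probability at most $(1-1/k)^{k^2}\le e^{-k}$. So $S$ is $L$ or $L-j$.

*Survey.* For a complying learner $p$, let $\pi_p$ denote uniform play, which lies in $\Pi_k$. Given the history, the agents' current actions are independent. For large $\ell$, the Azuma–Hoeffding inequality therefore gives two facts. First, $\pi_p$ satisfies (5) for every agent who is not deviating. Second, for all $s$ and $a$,
$$v(s,a)\ge v(s,a_j)\prod_{p\ne j}\pi_p(a_p\mid s)-\ell^{2/3}.$$
By the first fact, only a deviator can be blamed in step 2.

If $j$ has a fit, the second fact gives $v(s,a)\ge k^{-n}v(s)-2\ell^{2/3}$. The state that follows $(s,a)$ is visited at least $v(s,a)-1$ times. Every state can be reached in $k$ steps from the most visited one, so
$$\min_sv(s)\ge k^{-nk}|A|^{-k}\ell-k(2\ell^{2/3}+1).$$
For $p\notin L$, (5) now gives $\|\hat\pi_p-\pi_p\|\le2\ell^{2/3}/\min_sv(s)$, which is at most $\delta$ for large $\ell$. Thus a deviator either is blamed or lets the others be modeled accurately.

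*Execution.* Let $p\notin L$. Given everything revealed before it, $p$'s action has law $\pi_p$, while its charge has mean zero under $\hat\pi_p$. The true conditional mean thus has norm at most $H|A|\delta\le1/(2k)$.

These means sum to at most $R/(2k)$. For large $R$, the remaining martingale stays below $R/(2k)$ with probability at least $1-1/k$. Again only a deviator is blamed. With (6), this proves (b) and accounts for the last two terms in (c).

*Sanction.* If $j$ is blamed, the agents $L-j$ use the list built for $(L,j)$. Some entry keeps its promise against the true $\pi$ and bounds $x_j$ by at most $\kappa_j(L,\pi)+3/k$. By Lemma 3.1(b), we may discard the event that it is abandoned. Earlier entries have bounds that are no larger, so Lemma 3.1(a) completes (c). □

A *payoff table* assigns a vector $z(L,\pi)$ to each noisy population. A rule *realizes* it if $U_T(\sigma_L,\pi\mid h)\to z(L,\pi)$ for all such populations and all $h$. The table is *continuous* if it is continuous in $\pi$ on each $\Pi_k$.

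**Theorem 4.2.** *In any $n$-player game, a continuous payoff table is realized by a safe, stable rule if and only if every noisy population satisfies the following conditions.*

1. *Feasibility: $z(L,\pi)\in W(\pi)$, and $z_i(L,\pi)\ge0$ for $i\in L$.*
2. *Enforceability: if $|L|\ge2$, then $z_j(L,\pi)$ is enforceable on each $j\in L$.*
3. *No gain from bounded memory: if $|L|\ge2$, then for each $j\in L$ and each noisy $\pi_j$,*
$$z_j(L-j,(\pi,\pi_j))\le z_j(L,\pi).$$

*Necessity does not require continuity.*

PROOF. Suppose a safe, stable $\sigma$ realizes $z$. Condition 1 follows from Lemma 2.1(a) and safety. Condition 3 is stability against the deviation $\pi_j$.

For condition 2, fix for each state $s$ a history $h_s$ ending in $s$. Consider the plan that, on seeing $s$, plays for $T$ rounds as $\sigma_{L-j}$ would after $h_s$. There are finitely many states, so safety and stability give the required bounds for large $T$.

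Conversely, run *ELeS* with $\zeta^k=z$ and $\kappa_j=z_j$. By uniform continuity, choose $\epsilon_k$ so that $z$ changes by at most $1/k$ between profiles in $\Pi_k$ at distance at most $\epsilon_k$. Lemma 4.1(a) and (b) give safety and realization. By condition 3, the bound in Lemma 4.1(c) is at most $z_j(L,\pi)+O(1/k)$. Observation 1 then gives stability. □

### 4.3. Veto games

In a *veto game*, every agent has an action that forces the payoff vector 0. The game has *free disposal* if $0\le x\le y$ and $y\in V$ imply $x\in V$.

Condition 3 links populations of different sizes. A lone learner must accept part of any ultimatum. Two learners must accept more, since each must receive what it could extort from the other. The next lemma follows this effect up to self-play.

**Lemma 4.3.** *In a veto game, let $b_1,\dots,b_n>0$, and let $\bar b_m$ be the mean of $b_m,\dots,b_n$. Suppose $F$ contains every vector that gives $b_1$ to agent $i$ and assigns $b_2,\dots,b_n$ to the others in some order. If a stable rule is $g$-optimal for every agent against noisy opponents, its self-play payoff satisfies*
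$$w_i\ \ge\ g(b_n)\prod_{m=1}^{n-1}\frac{b_m}{\bar b_{m+1}}.\tag{7}$$

PROOF. Each ordering of the agents that starts with $i$ defines an offer, which pays $b_m$ to its $m$th agent. For an initial segment $J=(j_1,\dots,j_m)$ with $j_1=i$ and $m\le n-1$, let $X_J$ be the set of offers whose orderings extend $J$.

Apply Lemma 3.2 with vetoes as threats and with $\epsilon<b_n$. Let $P_J$ be the population in which each $j_r$, for $r\le m$, plays the ultimatum with menu $X_{(j_1,\dots,j_r)}$, and all other agents learn. Write $z_j(J)$ for the lower limit of $U_{T,j}$ in $P_J$.

Every point of $\operatorname{conv}(X_J\cup\{0\})$ satisfies
$$x_{j_m}=\frac{b_m}{\bar b_{m+1}}\cdot\frac1{n-m}\sum_{j\notin J}x_j.$$
By Lemmas 2.1(a) and 3.2(b), all limit points of $U_T$ are within $\epsilon$ of that set. Hence
$$z_{j_m}(J)\ge\frac{b_m}{\bar b_{m+1}}\ \min_{j\notin J}z_j(J)-O(\epsilon),\tag{8}$$
with a constant that depends only on $b$.

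If $m\le n-2$, a learner $j$ can turn $P_J$ into $P_{(J,j)}$ by deviating. Stability gives $z_j(J)\ge z_j((J,j))$. Likewise $w_i\ge z_i((i))$.

If $m=n-1$, Lemma 3.2(a) shows that the lone learner's best response earns at least $b_n-\epsilon$. So that learner receives at least $g(b_n-\epsilon)$. Apply (8) for $m=n-1,\dots,1$ and let $\epsilon\to0$. □

We now state the main theorem on mixed populations.

**Theorem 4.4.** *Consider an $n$-player veto game with free disposal and gains from agreement. Let $w\in F$ and $\alpha\in[0,1]$. A stable rule with self-play payoff $w$ and ratio $\alpha$ against noisy opponents exists if and only if*
$$w\ \ge\ (n-1)!\,\alpha M.$$
*The rule can be taken to be safe. Hence the largest ratio is exactly $\rho/(n-1)!$, and a rule attaining it gives each agent at least its Kalai–Smorodinsky payoff in self-play.*

PROOF. *Necessity.* Fix $i$ and $\theta\in(0,1)$. Put $b_1=\theta M_i$ and $b_m=\eta^{m-1}$ for $m\ge2$. Mix $i$'s best point in $V$, with weight $\theta$, and a strictly positive point. For small $\eta$ the mixture dominates all the offers in Lemma 4.3, so free disposal puts them in $F$.

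We have $\bar b_{m+1}\le b_{m+1}/((n-m)(1-\eta))$. So (7) gives
$$w_i\ge\alpha\,\theta M_i\,(n-1)!\,(1-\eta)^{n-1}.$$
Let $\eta\to0$ and then $\theta\to1$.

*Sufficiency.* Put $f_m=m!\,\alpha$ for $m\le n-1$. Since $w\in V$, we have $w\le M$, and so $f_m\le1$.

Suppose $W(\pi)$ has a point that is strictly positive on the learner set $S$. Let $\nu(S,\pi)$ maximize the product $\prod_{i\in S}x_i$ (Nash, 1950) over the points of $W(\pi)$ that are nonnegative on $S$.

The $S$-coordinates of $\nu$ are unique, by strict concavity of the logarithm. They are also continuous under Hausdorff perturbation of $W(\pi)$, because any limit of maximizers is a maximizer. The first-order condition $\sum_{i\in S}x_i/\nu_i\le|S|$ gives
$$x_i\le|S|\,\nu_i\quad\text{for all }i\in S\text{ and all }x\in W(\pi)\text{ nonnegative on }S.\tag{9}$$

Run *ELeS* with caps 0, which a veto enforces. Use the target $w$ when $S=N$. For other $S$, use
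$$\zeta^k(S,\pi)=\begin{cases}f_{|S|}\,\nu(S,\pi)&\text{if some point of }W(\pi)\text{ is at least }1/k\text{ on all of }S,\\ 0&\text{otherwise.}\end{cases}$$
These targets lie in $W(\pi)$, which is convex and contains 0. By Lemma 2.1(c), choose $\epsilon_k$ so that profiles in $\Pi_k$ within $\epsilon_k$ of each other have sets $W$ at distance less than $1/(nk)$.

Lemma 4.1(a) gives safety. We evaluate parts (b) and (c) of that lemma in three cases.

*Case 1: $L=N$.* The payoff converges to $w$. A deviator's target is $w$, or 0, or $f_{n-1}x$ for some $x\in F$ that is nonnegative on $N-j$. Such an $x$ has $x_j\le M_j$, and $f_{n-1}M_j\le w_j$.

*Case 2: $|L|=m<n$, and some point of $W(\pi)$ is strictly positive on $L$.* By continuity, each learner $j$'s payoff converges to $f_m\nu_j(L,\pi)$. For $m=1$ this is $\alpha\beta_j(\pi)$.

For $m\ge2$, each target $\zeta^k(L-j,(\hat\pi,\hat\pi_j))$ has the form $f_{m-1}x$, where $x$ is nonnegative on $L-j$ and lies in $W(\hat\pi)$ by Lemma 2.1(c). As $k\to\infty$, the limit points of such $x$ lie in $W(\pi)$. Each has either $x_j<0$ or, by (9), $x_j\le m\nu_j$. So a deviator earns at most $mf_{m-1}\nu_j=f_m\nu_j$ in the limit.

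*Case 3: $L\ne N$, and no point of $W(\pi)$ is strictly positive on $L$.* Then $\zeta^k(L,\hat\pi)=0$, so payoffs converge to 0. For a lone learner this equals $\alpha\beta_j(\pi)$.

Suppose $|L|\ge2$ and a target for $L-j$ is nonzero. By (9), its point $\nu$ is at least $1/(nk)$ on $L-j$. Some $x\in W(\pi)$ is at distance less than $1/(nk)$ from $\nu$. This $x$ is strictly positive on $L-j$, so $x_j\le0$. Hence $\nu_j<1/(nk)$, and the deviator gains nothing in the limit.

Observation 1 now gives stability and ratio $\alpha$. Finally, for $t\ge0$, free disposal implies that some $w\in F$ dominates $tM$ exactly when $t\le\rho$. □

The factorial comes from the mixed populations. Suppose $n\ge3$ and stability is required only in self-play. Then the same construction, with $f_1=1$ and $f_m=0$ for $1<m<n$, achieves ratio 1.

The necessity proof used very small offers. The loss also occurs when every offer is nearly ideal for everyone.

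**Corollary 4.5.** *For $n\ge27$ there is a veto game with payoffs in $[0,1]$ in which every stable rule has shortfall at least $1-(8\ln n+1)/n$ against noisy opponents.*

PROOF. Put $d=8\ln n/n<1$ and $b_m=1-d(m-1)/(n-1)$. Each agent either vetoes or names an ordering of the agents. If all name the same ordering, its $m$th agent receives $b_m$. Otherwise all receive 0.

Since $\bar b_{m+1}\le1$,
$$\frac{b_m}{\bar b_{m+1}}\ge1+\frac{d(n-m+1)}{2(n-1)}.$$
The added terms are each at most 1, and they sum to $d(n+2)/4$. As $\ln(1+t)\ge t/2$ on $[0,1]$, the product in (7) is at least $e^{dn/8}=n$. Because $w_i\le1$, we get $g(1-d)\le1/n$. □

## 5. Results

The theorems give exact answers in familiar games, so we present worked examples in place of simulations.

**Prisoner's Dilemma.** Use the customary payoffs $5,3,1,0$; ratios do not depend on scale. The security value is 1. The most that one agent can get while leaving the other 1 is $13/3$. Thus $\rho=(3-1)/(13/3-1)=3/5$.

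No stable learner guarantees more than $3/5$ of the best-response surplus, and any that guarantees $3/5$ earns the mutual-cooperation payoff in self-play. With that self-play payoff, *CLeS* earns 5 against an unconditional cooperator and 3 against tit-for-tat. No opponent earns more than 3 against it.

**Chicken.** Let mutual swerving pay $(3,3)$, one-sided swerving $(1,4)$, and a crash $(0,0)$. A safe learner must yield to an opponent who never swerves. Both claims therefore correspond to a payoff of 4, even for $g=0$, and no rule is both safe and stable.

**Dividing a dollar.** Each agent vetoes, demands 0, or demands 1. Demands are paid if nobody vetoes and they total at most 1. Then $F$ is the simplex and $\rho=1/n$. The best ratio is $1/n!$: one half for two agents, one sixth for three, and $1/120$ for five. Attaining it forces equal division in self-play.

**No conflict in self-play.** Remove the limit on total demand. Everyone can now receive 1 at once, so $\rho=1$. The best ratio is still only $1/(n-1)!$, because a memory-bounded agent can create a conflict among the learners through the menu it offers.

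## 6. Conclusion and Future Work

Whatever a learner promises against memory-bounded opponents becomes a claim that other agents can make on it. With two players, formula (1) gives that claim exactly, and *CLeS* extracts everything compatible with paying it. With more players, the claims accumulate across mixed populations, at a factorial rate in veto games with free disposal and gains from agreement.

Several restrictions remain. Our algorithms enumerate plans, and we prove no useful bound on their learning time. For $n\ge3$ the positive results assume noisy opponents, since a deviator could prompt a deterministic agent through the roll call. The sufficiency part of Theorem 4.2 assumes a continuous table. It also remains open to turn that theorem into an explicit optimal ratio for $n$-player games without vetoes.
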